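# A short convergence proof for affine-scaling interior-point Newton methods without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heinkenschloss, Ulbrich and Ulbrich proved that their projected affine-scaling Newton methods for bound constrained minimization converge locally with q-order $\min\{p,2\}$, where $p>1$ is a parameter of the scaling. The assumptions are a locally Lipschitz continuous Hessian and the strong second order sufficient conditions; strict complementarity is not needed. A short, self-contained proof of this theorem is given, under the same assumptions and for all of their scalings. The Newton system is written in symmetric form, and its solution is compared with an explicit vector that solves it almost exactly. Their result on inexact steps follows as well.

*Key words:* Bound constraints, affine scaling, Newton's method, degeneracy, local convergence.

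## 1 Introduction

This paper concerns the local convergence of affine-scaling interior-point methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal B\stackrel{\rm def}{=}\{x\in\mathbb R^n : a_i\le x_i\le b_i\},\tag{1}
$$

where $a_i<b_i$ for all $i$. A solution $\bar x$ may be degenerate, that is, a bound may be active in a component in which $\nabla f(\bar x)$ vanishes.

**Assumptions.**

(A1) $f$ is of class $C^2$ on an open set containing $\mathcal B$.

(A2) $\nabla^2 f$ is locally Lipschitz continuous on $\mathcal B$.

At an interior point $x$, the methods of Coleman and Li [2,3] compute a trial point $x^+$ from

$$
\big(D(x)\nabla^2 f(x)+E(x)\big)(x^+-x)=-D(x)\nabla f(x),\tag{2}
$$

with diagonal matrices $D(x)$ and $E(x)$. Their fast local convergence can be lost at a degenerate solution. Heinkenschloss, Ulbrich and Ulbrich [7] restored it by modifying $D$ and $E$ according to a test with a parameter $p>1$, and by using the projected step of [9]. Under (A1), (A2) and the strong second order sufficient conditions, they proved that $\|x^+-\bar x\|\le C\|x-\bar x\|^{\min\{p,2\}}$ near $\bar x$, and that their algorithm converges locally with this order [7, Thms. 8, 9].

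The matrix in (2) can become singular as $x\to\bar x$. The proof in [7] therefore rescales its rows and bounds the inverse of the resulting nonsymmetric matrix by a two-stage splitting argument. It also derives componentwise bounds for the linearization remainder, combines them into an intermediate error bound, and estimates the quotients that occur in that bound.

Kanzow and Klug [8] later obtained a relatively short analysis from standard results of nonsmooth analysis. To do so they changed to a smoother scaling, so their theorem concerns a different iteration. Bellavia, Macconi and Morini [1] proved quadratic convergence at degenerate solutions for a related method for nonnegative linear least squares problems. We are not aware of an earlier simplification of the proof for the methods of [7] themselves.

Our proof leaves these methods unchanged. Division of (2) by $D(x)$ gives

$$
Q(x)(x^+-x)=-\nabla f(x),\qquad Q(x)\stackrel{\rm def}{=}\nabla^2f(x)+\Lambda(x),\qquad \Lambda(x)\stackrel{\rm def}{=}D(x)^{-1}E(x).\tag{3}
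$$

The symmetric matrix $Q(x)$ is easily seen to have a bounded inverse near $\bar x$. The usual Newton argument nevertheless fails for (3), because the residual $Q(x)(x-\bar x)-\nabla f(x)$ is in general only of first order. We show that a perturbation of $x-\bar x$ of order $\min\{p,2\}$ reduces the residual to that same order. The two inequalities in the test of [7] supply exactly the two perturbations needed in degenerate components. The main estimate then takes two lines, and the row scaling and the remainder analysis are not needed.

This comparison argument (Lemma 2 and its use in Theorem 3) is the contribution of the paper. The other ingredients are known. The symmetric form (3) goes back to [2,3]. Positive definiteness of $Q(x)$ is stated without proof in [7, §5], where it serves for globalization; we prove it by the compactness argument familiar from the lemma of Finsler [6] and Debreu [4]. The cases in Lemma 2 follow the test, as do those in the proof of [7, Thm. 8]. The treatment of the projection and of inexact steps follows [7] and [5]. No result of these papers is used without proof.

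Section 2 states the optimality conditions and the algorithm. Section 3 proves two lemmas, from which Section 4 derives the convergence theorems. Section 5 treats inexact steps, and Section 6 shows by an example that the exponent in the one-step estimate is sharp.

**Notations.** We write $\mathcal B^\circ$ for the interior of $\mathcal B$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $q\stackrel{\rm def}{=}\min\{p,2\}$. The diagonal entries of $D,E,\Lambda$ are $d_i,e_i,\lambda_i$. The argument $x$ is often omitted, and

$$
g=\nabla f(x),\quad \bar g=\nabla f(\bar x),\quad h=x-\bar x,\quad \delta=\|h\|,\quad m_i=\min\{x_i-a_i,\,b_i-x_i\}.
$$

Every $O(\cdot)$ estimate holds, with a constant independent of $x$, for all $x\in\mathcal B^\circ$ sufficiently close to $\bar x$.

## 2 Optimality conditions and the algorithm

We fix $\bar x\in\mathcal B$ and use the index sets

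$$
\bar I=\{i: a_i<\bar x_i<b_i\},\qquad \bar A=\{i\notin\bar I:\bar g_i\ne0\},\qquad \bar N=\{i\notin\bar I:\bar g_i=0\}.
$$

The strong second order sufficient conditions at $\bar x$ consist of the following two requirements.

(ON) $\bar g_i=0$ if $i\in\bar I$, $\ \bar g_i\ge0$ if $\bar x_i=a_i$, and $\bar g_i\le0$ if $\bar x_i=b_i$.

(OS) For some $\alpha>0$, $\ s^T\nabla^2f(\bar x)s\ge\alpha\|s\|^2$ whenever $s_i=0$ for all $i\in\bar A$.

The set $\bar N$ of degenerate indices is allowed to be nonempty.

**Scaling matrices.** Let $x\in\mathcal B^\circ$. The Coleman–Li scaling is

$$
d_i^{\rm CL}=\begin{cases}x_i-a_i&\text{if } g_i>0,\\ b_i-x_i&\text{if } g_i<0,\\ m_i&\text{if } g_i=0.\end{cases}
$$

For fixed $p>1$, the methods of [7] test each index $i$ for

$$
|g_i|<m_i^p\qquad\text{or}\qquad m_i<|g_i|^p.\tag{T}
$$

If (T) holds, then $(d_i,e_i)=(d_i^{\rm CL},|g_i|)$. Otherwise $(d_i,e_i)$ is $(1,|g_i|)$ or $(1,0)$ in the two versions of Choice I, and $(d_i^{\rm CL},0)$ in Choice II. Everything below applies to all three variants.

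Since $d_i>0$, the systems (2) and (3) are equivalent. Since $d_i^{\rm CL}\ge m_i$, the quotient $\lambda_i=e_i/d_i$ satisfies

$$
0\le\lambda_i\le |g_i|/m_i\ \ \text{if (T) holds},\qquad 0\le\lambda_i\le|g_i|\ \ \text{otherwise}.\tag{4}
$$

Let $P$ be the Euclidean projection onto $\mathcal B$, fix $\sigma\in(0,1)$, and put

$$
P[x](z)\stackrel{\rm def}{=}x+\max\{\sigma,\,1-\|P(z)-x\|\}\,(P(z)-x).
$$

**Algorithm 1** ([7]). Choose $x^0\in\mathcal B^\circ$. For $k=0,1,2,\dots$:

1. Stop if $D(x^k)\nabla f(x^k)=0$.
2. Compute the solution $x^{k+1/2}=x^+$ of (2) at $x=x^k$.
3. Set $x^{k+1}=P[x^k](x^{k+1/2})$.

In [7] the system in step 2 is multiplied by the nonsingular matrix $(D+E)^{-1}$, which does not affect its solutions.

## 3 Two basic estimates

In this section (A1), (A2), (ON) and (OS) are assumed. Taylor's formula gives

$$
g-\bar g=O(\delta),\qquad g=\bar g+\nabla^2f(x)h+O(\delta^2).\tag{5}
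$$

Let $i\in\bar A$. As $x\to\bar x$ we have $m_i\to0$ and $g_i\to\bar g_i\neq0$. So near $\bar x$ the test (T) holds and $g_i$ has the sign of $\bar g_i$. By (ON), either $g_i>0$ and $d_i=x_i-a_i=h_i$, or $g_i<0$ and $d_i=b_i-x_i=-h_i$. In both cases

$$
\lambda_i=g_i/h_i,\qquad\text{and hence}\qquad\lambda_i\to\infty\ \text{ as } x\to\bar x\qquad(i\in\bar A).\tag{6}
$$

**Lemma 1** *For all $x\in\mathcal B^\circ$ sufficiently close to $\bar x$, the eigenvalues of $Q(x)$ are at least $\alpha/2$. In particular, $\|Q(x)^{-1}\|\le2/\alpha$.*

**Proof.** Otherwise there are points $x^k\to\bar x$ in $\mathcal B^\circ$ and unit vectors $s^k\to s$ with

$$
(s^k)^T\nabla^2f(x^k)s^k+\sum_i\lambda_i(x^k)(s_i^k)^2<\alpha/2 .
$$

The first term converges and the summands are nonnegative. Hence $s^T\nabla^2f(\bar x)s\le\alpha/2$, and the summands are bounded. By (6), this forces $s_i=0$ for $i\in\bar A$. Since $\|s\|=1$, (OS) is contradicted. $\square$

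The next lemma provides the comparison vector.

**Lemma 2** *For each $x\in\mathcal B^\circ$ sufficiently close to $\bar x$ there is $y\in\mathbb R^n$ such that*

$$
y=h+O(\delta^q),\qquad \Lambda y=\bar g+O(\delta^q).\tag{7}
$$

**Proof.** As $\Lambda$ is diagonal, we may choose the components of $y$ separately.

For $i\in\bar A$, take $y_i=h_i\bar g_i/g_i$. Then $\lambda_iy_i=\bar g_i$ by (6), and $y_i-h_i=h_i(\bar g_i-g_i)/g_i=O(\delta^2)$.

For $i\notin\bar A$ we have $\bar g_i=0$ and $g_i=O(\delta)$. We can take $y_i=h_i$ if $\lambda_ih_i=O(\delta^q)$, and $y_i=0$ if $h_i=O(\delta^q)$. One of these alternatives always applies:

1. Let $i\in\bar I$, so that $m_i$ is bounded away from zero, or let (T) fail. Then (4) gives $\lambda_i=O(\delta)$, so $\lambda_ih_i=O(\delta^2)$.

2. Let $i\in\bar N$ and let (T) hold. Near $\bar x$ we have $m_i=|h_i|$, so $|\lambda_ih_i|\le|g_i|$ by (4). The first inequality in (T) then gives $|\lambda_ih_i|<|h_i|^p\le\delta^p$. The second gives $|h_i|<|g_i|^p=O(\delta^p)$. $\square$

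## 4 Local convergence analysis

We can now prove the main estimate [7, Thm. 8].

**Theorem 3** *Let (A1), (A2), (ON) and (OS) hold, let $p>1$, and let $D,E$ be given by Choice I or II. There are $C,\rho>0$ such that, for every $x\in\mathcal B^\circ$ with $\|x-\bar x\|<\rho$, the system (2) has exactly one solution $x^+$, and*

$$
\|x^+-\bar x\|\le C\|x-\bar x\|^{\min\{p,2\}}.\tag{8}
$$

**Proof.** By Lemma 1, the unique solution is $x^+=x-Q^{-1}g$. With $y$ from Lemma 2, the estimates (7) and (5) give

$$
Qy=\nabla^2f(x)y+\Lambda y=\nabla^2f(x)h+\bar g+O(\delta^q)=g+O(\delta^q).
$$

Since $Q^{-1}$ is bounded,

$$
x^+-\bar x=(h-y)+Q^{-1}(Qy-g)=O(\delta^q).\qquad\square
$$

The convergence of the algorithm [7, Thm. 9] follows in the standard way.

**Theorem 4** *Let the assumptions of Theorem 3 hold, and let $x^0\in\mathcal B^\circ$ be sufficiently close to $\bar x$. Then Algorithm 1 is well defined and its iterates lie in $\mathcal B^\circ$. They either stop at $\bar x$ or converge to $\bar x$ with q-order $\min\{p,2\}$.*

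**Proof.** Let $x\in\mathcal B^\circ$, $z\in\mathbb R^n$, and $\theta=\max\{\sigma,1-\|P(z)-x\|\}$. Either $P(z)=x$ or $0<\theta<1$, so $P[x](z)\in\mathcal B^\circ$. Moreover,

$$
\|P[x](z)-P(z)\|=(1-\theta)\|P(z)-x\|\le\|P(z)-x\|^2 .
$$

Together with $\|P(z)-\bar x\|\le\|z-\bar x\|$, this yields

$$
\|P[x](z)-\bar x\|\le\|z-\bar x\|+\big(\|z-\bar x\|+\delta\big)^2.\tag{9}
$$

For $z=x^+$, Theorem 3 bounds the right side by $C'\delta^q$ with a constant $C'\ge C$. Reduce $\rho$ so that $C'\rho^{q-1}\le1/2$. If $\|x^0-\bar x\|<\rho$, induction shows that all steps are defined and that

$$
\|x^{k+1}-\bar x\|\le C'\|x^k-\bar x\|^q\le\tfrac12\|x^k-\bar x\| .
$$

If the algorithm stops at $x=x^k$, then $x^+=x$. In that case (8) gives $\delta\le\delta/2$, so $x^k=\bar x$. $\square$

**Remark.** Infinite bounds can be admitted by replacing an infinite value of $d_i^{\rm CL}$ by $1$, as in [2,3]. Then (4) holds with $\min\{1,m_i\}$ in place of $m_i$, and the proofs are otherwise unchanged.

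## 5 Inexact solution of the Newton system

In [7], residuals are measured after multiplying (2) by $(D+E)^{-1}$. The matrix and the negative right side of the scaled system are

$$
H=(I+\Lambda)^{-1}Q,\qquad F=(I+\Lambda)^{-1}g .
$$

Step 2 of Algorithm 1 is relaxed to

$$
\|H(x^k)(x^{k+1/2}-x^k)+F(x^k)\|\le\eta_k\|F(x^k)\|,\qquad\eta_k\ge0.\tag{10}
$$

The following result contains [7, Thm. 10].

**Theorem 5** *Let the assumptions of Theorem 3 hold, and let the steps satisfy (10). There is $\eta>0$ such that, if $\eta_k\le\eta$ for all $k$ and $x^0\in\mathcal B^\circ$ is sufficiently close to $\bar x$, the iterates stop at $\bar x$ or converge to it. The convergence is q-superlinear if $\eta_k\to0$. If $\eta_k\le K\|F(x^k)\|^{q-1}$ for a fixed $K>0$, the iterates converge locally with q-order $q=\min\{p,2\}$.*

**Proof.** We have $\|H\|\le\|\nabla^2f(x)\|+1$, because $\lambda_i\ge 0$, and

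$$
H^{-1}=Q^{-1}(I+\Lambda)=I+Q^{-1}\big(I-\nabla^2f(x)\big).
$$

By Lemma 1, both $H$ and $H^{-1}$ are therefore bounded near $\bar x$. Theorem 3 gives $F=-H(x^+-x)=O(\delta)$. For $x=x^k$, condition (10) says that $\|H(x^{k+1/2}-x^+)\|\le\eta_k\|F\|$. Hence $x^{k+1/2}-\bar x=O(\delta^q+\eta_k\delta)$.

Put $\delta_k=\|x^k-\bar x\|$. By (9) there are $C'',\rho>0$ such that $\delta_k<\rho$ and $\eta_k\le1$ imply

$$
\delta_{k+1}\le C''\big(\delta_k^{q-1}+\eta_k\big)\delta_k.\tag{11}
$$

Choose $\eta\le1$ and reduce $\rho$ so that $C''(\rho^{q-1}+\eta)\le1/2$. Convergence follows by induction, and termination is handled as in Theorem 4. If $\eta_k\to0$, then (11) gives superlinear convergence. Under the last condition of the theorem, $\eta_k=O(\delta_k^{q-1})$. Thus $\eta_k\le\eta$ holds automatically near $\bar x$, and (11) gives order $q$. $\square$

## 6 A simple example

The exponent in (8) cannot be increased for any $p>1$. Consider

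$$
f(x)=\tfrac12(x_1-x_2)^2+\tfrac12x_2^2,\qquad\mathcal B=[0,1]\times[-1,1].
$$

The Hessian is constant and positive definite, and the solution $\bar x=0$ has $\bar N=\{1\}$ and $\bar I=\{2\}$.

For small $t>0$ let $x=(t,\ t-t^p/2)^T$, so that $g=(t^p/2,\ t-t^p)^T$. The first inequality in (T) holds for both indices. Hence, for every variant of the scaling, $\lambda_1=t^{p-1}/2$ and $\lambda_2=t(1+o(1))$ as $t\to0$. Since $g=\nabla^2f(x)\,x$, equation (3) becomes

$$
Qx^+=\Lambda x=\big(t^p/2,\ t^2(1+o(1))\big)^T .
$$

Here $Q$ stays bounded and $\|x\|\le\sqrt2\,t$. Therefore $\|x^+-\bar x\|\ge c\|x-\bar x\|^{\min\{p,2\}}$ for some $c>0$ and all small $t$.

## 7 Conclusions

Under the assumptions of [7], local convergence of order $\min\{p,2\}$ follows from two facts: the symmetric Newton matrix is uniformly positive definite, and the Newton system has an explicit approximate solution close to $\bar x-x$.

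The scaling enters the exact step only through $\Lambda=D^{-1}E$. In particular, the variant $(1,0)$ of Choice I and Choice II have the same $\Lambda$ and generate identical iterates in exact arithmetic. This explains the agreement of their numerical results reported in [7, §6].
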